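\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\aCS}{\alpha_{\rm CS}}
\newcommand{\aC}{\alpha_{\text{C-AMP}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reducing Blind Calibration to Compressed Sensing\\ for Gaussian Matrices and Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blind calibration, $P$ unknown signals are measured by $M$ sensors, each with $r<P$ unknown parameters. Counting equations suggests that such a device is worth $M(1-r/P)$ calibrated sensors. We turn this count into a reduction between the two problems. We assume an iid Gaussian matrix, a fixed $P$, Gaussian noise at the input of the sensors, and independent signals from a symmetric law with concentration of measure, for instance with iid entries. The inverse response of each sensor is an arbitrary increasing bijection from a known $r$-dimensional space of odd functions. From the readings, and without any prior on the sensors, we build a convex quadratic function. On it, every algorithm made of a bounded number of gradient evaluations and odd Lipschitz maps behaves, in the large system limit, exactly as on the least-squares loss of $M(1-\kappa/P)$ calibrated sensors. Here $\kappa=r$ if $r=1$ or $P\le10^7$, and $\kappa\le\max\{r,2+\frac12\ln\ln P\}$ otherwise. As a consequence, noiseless Gauss-Bernoulli signals are recovered exactly, up to a global scale, above $P/(P-\kappa)$ times the message passing threshold of compressed sensing. The same bound holds for the state evolution of the calibration-AMP algorithm. When $\kappa=r$ and the sensors are analytic with continuously distributed parameters, its factor is sharp at every sparsity for the worst-case signal law.
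\end{abstract}

\section{Introduction}

Compressed sensing (CS) reconstructs a structured signal of dimension $N$ from $M<N$ linear measurements \cite{CT,Donoho}. For Gaussian measurement matrices the performance of the main algorithms is known precisely, including the position of their phase transitions \cite{DMM,BM,KMSSZ}. This theory assumes that the response of every sensor is known.

In {\it blind calibration} the responses are unknown, and have to be learned from $P$ signals that are unknown too. Sch\"ulke, Caltagirone, Krzakala and Zdeborov\'a \cite{SCKZ} proposed a message passing algorithm for this task, C-AMP. In their simulations with moderate unknown gains, two or three signals were enough. The transition was close to the larger of two lower bounds: the transition of calibrated CS, and a bound obtained by counting equations and unknowns.

The count says that a sensor with $r$ parameters spends $r$ of its $P$ readings on itself. It does not say that an efficient algorithm can use the other $P-r$, especially when the sensors are nonlinear, far from any nominal response, and noisy. We show that, in the setting below, the remaining readings are as useful as calibrated ones to a whole class of CS algorithms.

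\subsection{Setting}

The matrix $F$ is $M\times N$ with iid $\mathcal N(0,1/N)$ entries. We let $N\to\infty$ with $\alpha=M/N$ and $P>r$ fixed, and ignore integer parts. The signals $x_1,\dots,x_P$ are the columns of $X$. The inputs of the sensors are the entries of
\[
U=FX+W,
\]
where $W$ has iid $\mathcal N(0,\Delta)$ entries, $\Delta\ge0$, and $F,X,W$ are independent. We write $u_\mu\in\R^P$ for the $\mu$th row of $U$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm.

\paragraph{Sensors.} Let $\varphi_1,\dots,\varphi_r$ be known odd continuous functions on a symmetric open interval. A parameter $d\in\R^r$ is {\it admissible} if $\sum_kd_k\varphi_k$ is an increasing bijection onto $\R$. The inverse of this bijection is the transfer function $h(\cdot,d)$. Thus the readings $y_{\mu l}=h(u_{\mu l},d_\mu)$ satisfy
\begin{equation}\label{model}
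\sum_{k=1}^r d_{\mu k}\,\varphi_k(y_{\mu l})=u_{\mu l}\,.
\end{equation}
The $d_\mu$ are arbitrary admissible parameters. They may depend on $N$ but not on $F,X,W$, and they need not be bounded or close to each other. The choice $r=1$, $\varphi_1(y)=y$ gives the product transfer function of \cite{GCD,SCKZ} with positive gains. Odd polynomials or splines describe nonlinear sensors such as compressing amplifiers.

\paragraph{Signals.} The $x_l$ are independent copies of a random vector $x\in\R^N$ such that
\begin{equation}\label{signal}
x\overset{d}{=}-x,\qquad \frac{\E|x|^2}{N}\to Q\in(0,\infty),\qquad \sup_{f\ 1\text{-Lipschitz}}\Var f(x)=o(N).
\end{equation}
The power $q=Q+\Delta$ is known. It fixes the global scale, which the readings cannot determine.

Condition (\ref{signal}) holds for iid entries with any symmetric law $P_X$ of variance $Q$. Indeed, such an entry is a function of a standard Gaussian variable, and this function is within $\varepsilon$ in $L^2$ of an $L_\varepsilon$-Lipschitz one. The Gaussian Poincar\'e inequality then gives $\Var f(x)\le2L_\varepsilon^2+2\varepsilon^2N$. Symmetry and concentration are preserved by odd Lipschitz maps, so changes of basis and odd Lipschitz generative models are also allowed.

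For iid entries we call $\rho=1-P_X(\{0\})$ the density of the signal. Let $\mmse(\tau^2)$ be the Bayes error for estimating one entry in Gaussian noise of variance $\tau^2$. The threshold of Bayesian approximate message passing (AMP) in noiseless calibrated CS is \cite{BM,KMSSZ}
\[
\aCS=\sup_{\tau>0}\ \mmse(\tau^2)/\tau^2 .
\]
It is at most the Donoho-Tanner threshold $\alpha_{\rm DT}(\rho)$ of $\ell_1$ minimization \cite{DMM}. For Gauss-Bernoulli signals, revealing the support gives $\mmse(\tau^2)\ge\rho\tau^2/(1+\tau^2)$. Hence $\aCS\ge\rho$, with equality at $\rho=1$. The counting bound of \cite{SCKZ}, written for $r$ parameters, is
\begin{equation}\label{counting}
\alpha\ \ge\ \alpha_{\min}=\frac{P}{P-r}\,\rho\,.
\end{equation}

\subsection{Relation to previous work}

Gain calibration becomes linear when it is written in terms of the inverse gains \cite{BN,GCD}. For sparse signals this leads to convex programs, whose transitions were studied numerically in \cite{GCD,BPGD}. There are rigorous results on identifiability \cite{LLB1}, and on least-squares, spectral and gradient methods \cite{LS,LLB2,CJ}. These algorithmic guarantees concern linear sensors and involve unspecified constants or logarithmic factors, so they do not locate a transition at fixed $P$.

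C-AMP \cite{SCKZ,SCZ} applies to general transfer functions and uses a prior on their parameters. Its state evolution was derived by non-rigorous methods of statistical physics and evaluated numerically by Gabri\'e, Barbier, Krzakala and Zdeborov\'a \cite{GBKZ}. We know of no published comparison theorem between blind and calibrated algorithms.

Our construction uses two known ideas. The first is to complete a homogeneous linear system by one normalizing equation \cite{GCD,LS}. The closest instance is the linearization of phase-only CS by Jacques and Feuillen \cite{JF}, whose transition was studied in \cite{CLM}. That problem is a complex analogue of the case $r=1$, $P=2$. The second idea is to undo a monotone distortion approximately by using ranks, as in post-nonlinear source separation \cite{Ziehe}.

The proofs use Gaussian conditioning \cite{Bolthausen,BM,BMN}, for a class of algorithms close to the first order methods of \cite{CMW}. They also use a variance bound for order statistics \cite{BL}, and the matrix concentration theorem of \cite{BBvH}.

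\subsection{Contributions}

In the setting above, put
\[
\alpha'=\alpha\,(1-\kappa/P),
\]
where $\kappa$ is an integer defined in Section~\ref{sec:red}. It equals $r$ for unknown gains and every $P$. It also equals $r$ for all our sensors when $P\le10^7$. For larger $P$ we only prove $\kappa\le\max\{r,2+\frac12\ln\ln P\}$.

Our main result, Theorem~\ref{thm:main}, is a reduction. Take a CS algorithm that uses a bounded number of gradients of the least-squares loss and combines them by odd Lipschitz maps. Give it instead the gradients of an explicit function of the uncalibrated readings. Its whole trajectory is then asymptotically the one it would follow with $\alpha'N$ calibrated sensors. This holds at every noise level and for all admissible sensors.

Theorem~\ref{thm:exact} concerns noiseless signals with iid entries. If $\alpha'>\max\{\aCS,\rho\}$, a bounded number of iterations and one linear program recover them exactly, up to scale. For Gauss-Bernoulli signals and $\kappa=r$ the condition reads
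\[
\alpha>\frac{P}{P-r}\,\aCS\,.
\]
So the factor of the counting bound (\ref{counting}) also suffices for efficient recovery, already with $P=r+1$ signals.

Theorem~\ref{thm:camp} places the transition of the state evolution of C-AMP between $\aCS$ and $\frac{P}{P-\kappa}\aCS$, for every prior on admissible parameters. Suppose also that $\kappa=r$, the $\varphi_k$ are analytic and independent, and the prior has a density. Then the upper factor is sharp at every $\rho$ for the worst-case signal law.

\section{The reduction}\label{sec:red}

With a calibrated matrix $F'$ and measurements $y'$, the least-squares loss splits into two parts:
\begin{equation}\label{split}
|y'-F'\hat x|^2=|\pr_{y'}^\perp F'\hat x|^2+\frac{\big(|y'|^2-(F'^Ty')\cdot\hat x\big)^2}{|y'|^2},
\end{equation}
where $\pr$ denotes an orthogonal projection. The first part is a homogeneous system. The second involves the matrix only through $F'^Ty'$, which is a noisy multiple of the signal. We build a blind substitute for each part.

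\paragraph{The homogeneous system.} Let $\Phi_\mu$ be the $P\times r$ matrix with entries $\varphi_k(y_{\mu l})$. By (\ref{model}), $u_\mu=\Phi_\mu d_\mu$. Enlarge the column space of $\Phi_\mu$ to dimension $\kappa$, if needed, by independent uniformly random directions. Let $\Pi_\mu$ be the projection onto the orthogonal complement of this space. It is known, has rank $P-\kappa$, and satisfies $\Pi_\mu u_\mu=0$. We write $\Pi$ for the operator on $M\times P$ matrices that applies $\Pi_\mu$ to row $\mu$.

\paragraph{The anchor.} We need an estimate $s_\mu$ of $u_\mu/\sqrt q$ that does not depend on $d_\mu$. Let $g\sim\mathcal N(0,I_P)$.
\begin{itemize}
\item If $r=1$, the readings determine the direction of $u_\mu$. We set $s_\mu=(\E|g|)\,u_\mu/|u_\mu|$.
\item If $r\ge2$, they determine the signs of the $u_{\mu l}$ and the order of the $|u_{\mu l}|$. If $|y_{\mu l}|$ is the $j$th smallest in its row, we set $s_{\mu l}={\rm sign}(y_{\mu l})\,\E|g|_{(j)}$. Here $|g|_{(j)}$ is the $j$th smallest of $|g_1|,\dots,|g_P|$.
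\end{itemize}
In both cases $s_\mu=s(u_\mu)$, where $s(g)$ is a conditional expectation of $g$ and has constant norm. Therefore
\begin{equation}\label{score}
|s(g)|^2=\E\,s(g)\cdot g=P-c,\qquad\text{where}\quad c=\E|g-s(g)|^2 .
\end{equation}
We define $\kappa=\max\{r,\lceil c\rceil\}$. Let $A$ be the $M\times P$ matrix with rows
\[
a_\mu=\sqrt q\ \frac{P-\kappa}{P-c}\ (I-\Pi_\mu)s_\mu\,.
\]
Since $c\le\kappa$, we have $|a_\mu|^2\le q(P-\kappa)$. Hence $\sigma^2=\alpha'q-|A|^2/(NP)$ is nonnegative. With an independent standard Gaussian $N\times P$ matrix $Z$, the anchor is
\[
B=F^TA+\sigma Z .
\]
The added noise lowers the quality of $B$ to exactly that of $F'^Ty'$.

\paragraph{The blind loss.} For $H\in\R^{N\times P}$ set
\[
\mathcal L(H)=\frac12|\Pi(FH)|^2+\frac{\big(NP\alpha'q-\tr B^TH\big)^2}{2NP\alpha'q}\,.
\]
This is a convex quadratic function, and its negative gradient is
\begin{equation}\label{grad}
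\cB(H)=\Big(1-\frac{\tr B^TH}{NP\alpha'q}\Big)B-F^T\Pi(FH).
\end{equation}
One evaluation needs one product with $F$ and one with $F^T$ per signal, as in calibrated CS. The reduction loses so little because the total error $c$ of the $P$ scores is very small.

\begin{lemma}\label{lem:c}
If $r=1$, then $c\le1$. If $r\ge2$, then $c<2$ for $P\le10^7$, and $c\le1+\frac12\ln\ln P$ for $P>10^7$. In particular $\kappa<P$, and $\kappa=r$ if $r=1$ or $P\le10^7$.
\end{lemma}

\begin{proof}
For $r=1$, $c=\Var|g|\le1$ by the Gaussian Poincar\'e inequality. For $r\ge2$, $c=\sum_j\Var|g|_{(j)}$, and we follow the method of \cite{BL}. Let $n$ and $\bar n$ be the standard normal density and upper tail.

The $j$th order statistic $\beta$ of $P$ uniform variables has a beta law. This law satisfies the weighted Poincar\'e inequality $\Var f(\beta)\le\E[\beta(1-\beta)f'(\beta)^2]/(P+1)$ \cite{BL}. Take for $f$ the quantile function of $|g_1|$ capped at $t$, and sum over $j$. The $P$ beta densities add up to $P$, so the capped order statistics have total variance at most
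\[
J(t)=\int_0^t(1-2\bar n)\,\frac{\bar n}{n}\,.
\]
Also $\E(|g_1|-t)_+^2\le2n(t)\int_0^\infty v^2e^{-tv}dv=4n(t)/t^3$. By Minkowski's inequality,
\begin{equation}\label{mink}
\sqrt c\le\sqrt{J(t)}+\sqrt{4Pn(t)/t^3}.
\end{equation}
From $\bar n(t)/n(t)=\int_0^\infty e^{-tv-v^2/2}dv$ we get, with Euler's constant $\gamma_E$,
\[
\int_0^t\frac{\bar n}{n}=\int_0^\infty\frac{e^{-v^2/2}-e^{-tv}}{v}\,dv+\int_0^\infty\frac{e^{-tv}(1-e^{-v^2/2})}{v}\,dv\le\ln t+\frac{\gamma_E+\ln2}{2}+\frac1{2t^2}.
\]
In polar coordinates, $\bar n(t)^2=\frac1\pi\int_0^{\pi/4}e^{-t^2/(2\sin^2\vartheta)}d\vartheta$. Hence $2\int_0^\infty\bar n^2/n=2\int_0^{\pi/4}\tan\vartheta\,d\vartheta=\ln2$, and the part of this integral beyond $5$ is less than $10^{-6}$. For $t\ge5$ it follows that
\[
J(t)\le\ln t+0.636+0.02-0.693<\ln t .
\]
For $P\le10^7$, taking $t=6$ in (\ref{mink}) gives $\sqrt c\le1.339+0.034<\sqrt2$. For larger $P$ take $t=\sqrt{2\ln P}>5.6$. Then $c\le(\sqrt{\ln t}+\sqrt{1.6/t^3})^2\le\ln t+0.3\le1+\frac12\ln\ln P$.
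\end{proof}

\subsection{The reduction for the product transfer function}

For $y_{\mu l}=u_{\mu l}/d_\mu$ with $d_\mu>0$ we have $\kappa=1$, and
\[
\Pi_\mu=I-\frac{y_\mu y_\mu^T}{|y_\mu|^2}\,,\qquad a_\mu=\frac{\sqrt q\,(P-1)}{\E|g|}\ \frac{y_\mu}{|y_\mu|}\,.
\]
The gains cancel in both expressions. The output of any algorithm run on $\mathcal L$ is therefore the same for all positive gains, at every finite $N$.

\section{Theoretical results}

\subsection{Equivalence with calibrated compressed sensing}

A {\it gradient algorithm} is a list of odd maps $\eta_t:\R^{N(t+1)}\to\R^N$, $0\le t<T$. The number $T$ and a bound on the Lipschitz constants do not depend on $N$. Its {\it calibrated run} on $y'=F'x+w$ is
\[
\hat x^0=0,\qquad b^t=F'^T(y'-F'\hat x^t),\qquad \hat x^{t+1}=\eta_t(b^0,\dots,b^t).
\]
Its {\it blind run} starts from $\hat X^0=0$ and obtains $\hat X^{t+1}$ by applying $\eta_t$ to $\cB(\hat X^0),\dots,\cB(\hat X^t)$, one column at a time. The class contains iterative soft thresholding and its accelerated versions. It also contains AMP, plug-and-play gradient methods and unrolled networks with fixed coefficients and odd Lipschitz denoisers, separable or not.

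\begin{theorem}\label{thm:main}
Consider the setting of Section 1.1, with any $\Delta\ge0$ and any sequence of admissible sensors. Fix a gradient algorithm and $l\le P$. Let $\hat x^t$ be its calibrated run on $x_l$, where $F'$ is an $\alpha'N\times N$ matrix with iid $\mathcal N(0,1/N)$ entries and the noise is iid $\mathcal N(0,\Delta)$. The two runs can be coupled, with the same signal $x_l$, so that the $l$th column $\hat X^t_l$ of the blind run satisfies
\[
\max_{t\le T}\ \frac1N\,|\hat X^t_l-\hat x^t|^2\to0\qquad\text{in probability}.
\]
\end{theorem}

Below, limits of random quantities are in probability, and $H\approx H'$ means $|H-H'|^2/N\to0$. Let $\Xi_0,\Xi_1,\dots$ be independent standard Gaussian $N\times P$ matrices, independent of $X$. Call $H$ {\it regular} if each column is obtained from the corresponding columns of $X,\Xi_0,\dots,\Xi_k$ by one deterministic odd map. Here $k$ and the Lipschitz constant must be bounded in $N$.

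\begin{lemma}\label{lem:reg}
If $H,H'$ are regular, with first columns $H_1,H_1'$, then $c_N=\E\,H_1\cdot H_1'/N$ is bounded and $H^TH'/N-c_NI\to0$. In particular $X^TX/N\to QI$.
\end{lemma}

\begin{proof}
By (\ref{signal}), the Gaussian Poincar\'e inequality and tensorization of the variance, a $1$-Lipschitz function of the $l$th columns of $X,\Xi_0,\dots,\Xi_k$ has variance $o(N)$. An odd map vanishes at $0$, so $\E|H_l|^2=O(N)$. The Lipschitz functions $|H_l\pm H'_l|$ therefore have squares that are within $o(N)$ of their means in $L^1$. Polarization gives the diagonal entries.

For $l\ne l'$, condition on column $l'$. Then $H_l\cdot H'_{l'}$ is an odd function of a symmetric vector, so it is centered. Its variance is $o(N)|H'_{l'}|^2$, and so its second moment is $o(N^2)$.
\end{proof}

\begin{lemma}\label{lem:sensor}
We have $\Pi U=\Pi A=0$, the ratio $|U|^2/N$ is bounded in probability, and
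\begin{equation}\label{iso}
\frac1N\sum_\mu\Pi_\mu\to\alpha'I,\qquad \frac{U^TA}{N}\to\alpha'qI,\qquad \frac{A^TA}{N}+\sigma^2I\to\alpha'qI .
\end{equation}
\end{lemma}

\begin{proof}
Only (\ref{iso}) needs proof. Given $X$, the triples $(u_\mu,\Pi_\mu,a_\mu)$ are independent, and $u_\mu$ is centered Gaussian with covariance $X^TX/N+\Delta I\to qI$. Its density converges to that of $\mathcal N(0,qI)$ in $L^1$ with weight $1+|u|^2$. By Chebyshev's inequality, an average over $\mu$ of terms bounded by a constant times $1+|u_\mu|^2$ can thus be replaced by its expectation under $u_\mu\sim\mathcal N(0,qI)$. The error tends to zero uniformly in the $d_\mu$.

Let $O$ be a signed permutation matrix. Since $h$ and the $\varphi_k$ are odd, replacing $u_\mu$ by $Ou_\mu$ replaces $\Phi_\mu$ by $O\Phi_\mu$ and $s_\mu$ by $Os_\mu$. So, under $\mathcal N(0,qI)$,
\begin{equation}\label{inv}
(u_\mu,\Pi_\mu,a_\mu)\overset{d}{=}(Ou_\mu,\,O\Pi_\mu O^T,\,Oa_\mu).
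\end{equation}
The matrices $\E\Pi_\mu$, $\E u_\mu a_\mu^T$ and $\E a_\mu a_\mu^T$ commute with every such $O$, and hence are multiples of $I$. It remains to compute traces. We have $\tr\Pi_\mu=P-\kappa$. By $\Pi_\mu u_\mu=0$ and (\ref{score}), $\E\,u_\mu\cdot a_\mu=q(P-\kappa)$. The third trace is fixed by the definition of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that both runs follow the same ideal recursion.

\smallskip\noindent{\it Step 1: a common form.}
Let $\cF$ be the $\sigma$-field generated by $X,U,\Pi$. Regressing each row of $F$ on $u_\mu$ gives
\begin{equation}\label{cond}
F=UK+GR,\qquad K=(X^TX+N\Delta I)^{-1}X^T,\qquad R=(I-XK)^{1/2},
\end{equation}
where $G$ has iid $\mathcal N(0,1/N)$ entries and is independent of $\cF$. The inverse exists with probability tending to one. Diagonalizing $X^TX$ shows that $R=I-X\Theta X^T/N$, with
\[
\Theta\to\theta I,\qquad\theta=(1-\sqrt{\Delta/q})/Q .
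\]
From now on we use only (\ref{cond}), the conclusions of Lemma~\ref{lem:sensor}, and $B=F^TA+\sigma Z$ with an $\cF$-measurable $\sigma^2\le\alpha'q$.

The calibrated problem has the same form with $P=1$. To see this, write (\ref{cond}) for $F'$ and $y'$, and rotate the sensor space so that $y'=|y'|e_1$. This changes neither the gradients nor the conditional law of $G$. Take $U=A=|y'|e_1$, $\sigma=0$, $\Pi_1=0$, and $\Pi_\mu=1$ for $\mu>1$. Since $|y'|^2/N\to\alpha'q$, the conclusions of Lemma~\ref{lem:sensor} hold. By (\ref{split}), the calibrated gradient is (\ref{grad}) with $\alpha'q$ replaced by $|y'|^2/N$, which makes no difference in the limit.

\smallskip\noindent{\it Step 2: the ideal recursion.}
It suffices to find the coupling along a further subsequence of any subsequence. So we may assume that the finitely many sequences $c_N$ of Lemma~\ref{lem:reg} that occur below converge. We write $\ip{H}{H'}$ for the limit, so that $H^TH'/N\to\ip{H}{H'}I$. For regular $H$ put
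\[
\bar RH=H-\theta\ip{X}{H}X\approx RH,\qquad\text{and let}\quad\bar B=\alpha'X+\sqrt{\alpha'q}\;\Xi_0 .
\]
We keep a list $V_1,\dots,V_k$ of regular matrices, initially empty, with $\ip{V_i}{V_j}=\delta_{ij}$. Each $V_j$ depends only on $X,\Xi_0,\dots,\Xi_{j-1}$. Set $D_j=\sqrt{\alpha'}\,V_j+\Xi_j$, so that $\ip{D_j}{V_j}=\sqrt{\alpha'}$ and $\ip{D_j}{V_i}=0$ for $i<j$.

Suppose that the gradient is requested at a regular $H$ depending on $X,\Xi_0,\dots,\Xi_k$. Let $H^\circ=\bar RH-\sum_j\ip{V_j}{\bar RH}V_j$. If $\ip{H^\circ}{H^\circ}>0$, normalize $H^\circ$ and append it to the list. Otherwise $H^\circ\approx0$. In both cases $\bar RH\approx\sum_j\ip{V_j}{\bar RH}V_j$ for the updated list. The ideal answer is
\begin{equation}\label{ideal}
\bar\cB(H)=\Big(1-\frac{\ip{\bar B}{H}}{\alpha'q}\Big)\bar B-\bar R\sum_j\ip{D_j}{\bar RH}D_j .
\end{equation}
This matrix is regular, and hence so is the next iterate. All coefficients are limits of expectations over a single column. Thus each column of the ideal run is given by a map that depends on $\alpha'$, $\Delta$, the signal law and the algorithm, but not otherwise on $P$ or on the sensors.

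\smallskip\noindent{\it Step 3: construction of the $\Xi_j$ from $G$.}
We reveal products of $G$ and $G^T$ with matrices chosen from what is already known. We use the following standard fact \cite{Bolthausen,BM}. Once $G$ has been revealed on a subspace $\cV\subset\R^N$ and $G^T$ on a subspace $\cE\subset\R^M$, the block $\pr_\cE^\perp G\pr_\cV^\perp$ is conditionally distributed as the same block of a fresh copy of $G$. All these subspaces will have bounded dimension. The norms $\|G\|$ and $\|F\|$ are bounded in probability.

First reveal $G^TA$ and $Z$. Put $\sigma_0^2=\alpha'q-\sigma^2$. By (\ref{iso}) and the Cauchy-Schwarz inequality, $1/\sigma_0$ is bounded in probability. We have $G^TA=\Xi'(A^TA/N)^{1/2}\approx\sigma_0\Xi'$, with $\Xi'$ standard Gaussian and independent of $\cF$ and $Z$. The matrices
\[
\Xi_0=\frac{\sigma_0\Xi'+\sigma Z}{\sqrt{\alpha'q}}\,,\qquad \Xi''=\frac{\sigma\Xi'-\sigma_0Z}{\sqrt{\alpha'q}}
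\]
are standard Gaussian, and independent of each other and of $\cF$. Since $R\Xi'\approx\Xi'$, (\ref{cond}) and (\ref{iso}) give
\begin{equation}\label{B}
B=K^TU^TA+RG^TA+\sigma Z\approx\bar B .
\end{equation}

By induction on $k$ we now construct $\Xi_1,\dots,\Xi_k$ and $M\times P$ matrices $E_1,\dots,E_k$ such that, for $i,j\le k$,
\begin{gather}
\Pi E_j=E_j,\qquad \frac{E_i^TE_j}{N}\to\delta_{ij}I,\qquad\frac{A^TE_j}{N}\to0,\qquad\frac{U^TE_j}{N}\to0,\label{ind1}\\
\Pi(GV_i)\approx\sum_{j\le i}\ip{D_j}{V_i}E_j,\qquad G^TE_j\approx D_j .\label{ind2}
\end{gather}
At stage $k$, the space $\cV$ is spanned by the columns of $V_1,\dots,V_k$, and $\cE$ by those of $A,E_1,\dots,E_k$. Let $\cF_k$ contain everything revealed or constructed so far. The next matrix $V=V_{k+1}$ is $\cF_k$-measurable.

Reveal $GV$. By (\ref{iso}) and (\ref{ind1}), its $\cF_k$-measurable part $\pr_\cE GV$ satisfies
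\begin{equation}\label{known}
\pr_\cE GV\approx\sigma_0^{-2}A\,\frac{(G^TA)^TV}{N}+\sum_{j\le k}E_j\,\frac{(G^TE_j)^TV}{N}.
\end{equation}
Here $(G^TE_j)^TV/N\to\ip{D_j}{V}I$. Also $\Xi'$ is a combination of $\Xi_0$ and $\Xi''$ with bounded scalar coefficients. We have $\Xi_0^TV/N\to\ip{\Xi_0}{V}I$, and $\Xi''^TV/N\to0$ because $\Xi''$ is independent of $V$. So the first term of (\ref{known}) is, up to $\approx$, a scalar multiple of $A$. It is annihilated by $\Pi$. This is the reason for projecting the scores in the definition of $a_\mu$.

Next, $\pr_\cV V\approx0$ and $V^TV/N\to I$. By the fact above, $\pr_\cE^\perp GV\approx\Omega$, where $\Omega$ is a standard Gaussian $M\times P$ matrix independent of $\cF_k$. (Its component in $\cE$ is filled in with independent randomness.) Define
\[
E=E_{k+1}=\Pi\Omega/\sqrt{\alpha'} .
\]
This gives the first part of (\ref{ind2}). Given $\cF_k$, the rows of $\Omega$ are independent, so (\ref{iso}) and Chebyshev's inequality give $E^TE/N\to I$ and $\Omega^TE/N\to\sqrt{\alpha'}I$. They also give $Y^TE/N\to0$ for every $\cF_k$-measurable $Y$ with $|Y|^2/N$ bounded in probability. This proves (\ref{ind1}). It also shows that $\pr_\cE E\approx0$ and
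\[
\frac{V_i^TG^TE}{N}=\frac{(GV_i)^TE}{N}\to\sqrt{\alpha'}\,\delta_{i,k+1}I\qquad(i\le k+1).
\]

Finally add the columns of $V$ to $\cV$ and reveal $G^TE$. The last display gives $\pr_\cV G^TE\approx\sqrt{\alpha'}\,V$. By the same fact, $\pr_\cV^\perp G^TE\approx\Xi_{k+1}$, a standard Gaussian matrix independent of everything before it. Hence $G^TE\approx D_{k+1}$, which completes the induction.

\smallskip\noindent{\it Step 4: conclusion.}
Let $H$ be an iterate of the ideal run. Since $KH\to(\ip{X}{H}/q)I$ and $\Pi U=0$, we have $\Pi(UKH)\approx0$. By (\ref{cond}) and (\ref{ind2}),
\[
\Pi(FH)\approx\Pi(G\bar RH)\approx\sum_j\ip{D_j}{\bar RH}E_j .
\]
Moreover $F^TE_j=K^TU^TE_j+RG^TE_j\approx\bar RD_j$. Together with (\ref{B}), this gives $\cB(H)\approx\bar\cB(H)$.

The maps $\cB$ and $\eta_t$ have Lipschitz constants that are bounded in probability. By induction on $t$, the actual iterates are therefore $\approx$ the ideal ones. By Step 1 this holds for the blind run and for the calibrated run, with the same column map. We couple the two runs so that the $l$th columns of $X,\Xi_0,\Xi_1,\dots$ in the first equal the corresponding vectors in the second.
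\end{proof}

\subsection{Exact reconstruction}

Theorem~\ref{thm:main} transfers statements about the mean squared error. We now obtain exact reconstruction at finite $N$. ``With high probability'' means with probability tending to one.

\begin{theorem}\label{thm:exact}
Consider the setting of Section 1.1 with $\Delta=0$. Let the signals have iid entries with a known symmetric law of finite variance and density $\rho>0$.
\begin{enumerate}
\item[(a)] Suppose that $\alpha>\frac{P}{P-\kappa}\max\{\aCS,\rho\}$. For any admissible sensors, a bounded number of evaluations of $\cB$ followed by one linear program returns a positive multiple of $X$, with high probability. It returns the same multiple of $d_\mu$ for every sensor with ${\rm rank}\,\Phi_\mu=r$.
\item[(b)] Suppose that $\alpha<\frac{P}{P-r}\rho$, that all $\Phi_\mu$ have rank $r$, and that the $d_\mu$ are interior points of the admissible set. With high probability the same readings are produced by admissible sensors and by signals that have the support of $X$ but are not proportional to $X$.
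\end{enumerate}
\end{theorem}

The rank condition holds with high probability if the $\varphi_k$ are analytic and linearly independent. Indeed, a nonzero combination of them has countably many zeros, and when $X$ has rank $P$ each reading of a sensor has an atomless law given the others. For Gaussian signals ($\rho=\aCS=1$) and $\kappa=r$, the two parts of the theorem meet.

Let $S$ be the support of $X$. The main step is a quantitative form of the counting bound.

\begin{lemma}\label{lem:inj}
If $\Delta=0$ and $\alpha'>\rho$, there are $\delta,\gamma>0$ such that, with high probability,
\[
|\Pi(FH)|\ge\gamma\,\dist(H,\R X)
\]
for all $H$ with at most $\delta N$ nonzero entries outside $S$.
\end{lemma}

We use the following result \cite[Theorem 2.10]{BBvH}. Let $\mathcal X=C_0+\sum_ig_iC_i$, with symmetric $m\times m$ matrices $C_i$ and iid standard Gaussian $g_i$. Let $\mathcal X_{\rm free}=C_0\otimes1+\sum_iC_i\otimes\mathsf s_i$, with free semicircular $\mathsf s_i$. Put $\varsigma^2=\|\sum_{i\ge1}C_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal X$ is within
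\begin{equation}\label{bbvh}
L\big(\sqrt{v\varsigma}\,(\ln m)^{3/4}+vt\big)
\end{equation}
of the spectrum of $\mathcal X_{\rm free}$, where $L$ is a universal constant. (We have bounded the parameter $\sigma_*$ of \cite{BBvH} by $v$.)

\begin{proof}[Proof of Lemma~\ref{lem:inj}]
In (\ref{cond}), $R$ is now the projection orthogonal to the columns of $X$. With the $P\times P$ matrix $C=KH$,
\begin{equation}\label{dec}
H=XC+RH,\qquad \Pi(FH)=\Pi(UC)+\Pi(GRH).
\end{equation}
We control $RH$ first and $C$ second.

\smallskip\noindent{\it The Gaussian part.}
Condition on $\cF$. Choose $\delta_0$ with $\rho+2\delta_0<\alpha'$, and fix a set of at most $\delta N\le\delta_0N$ positions outside $S$. Let $\mathcal K$ be the space of matrices whose $l$th column lies in the span of the columns of $X$ and of the coordinate vectors allowed in column $l$. With high probability each such span has dimension at most $(\rho+2\delta_0)N$. If $H$ is supported on the allowed positions, then $RH\in\mathcal K$.

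Let $\Pi'$ project onto the part of the range of $\Pi$ that is orthogonal to all the matrices $\Pi(UC)$, $C\in\R^{P\times P}$. This removes at most $P^2$ dimensions. Define $Y$ on $\mathcal K$ by $YH=\Pi'(GH)$, and write $Y=\sum_ig_iY_i$ in terms of the standardized entries of $G$. The component of $GH$ along a fixed unit matrix has variance at most $|H|^2/N$. So, by (\ref{iso}),
\[
\E|YH|^2\ge\tr\Big(H^TH\,\frac1N\sum_\mu\Pi_\mu\Big)-\frac{P^2}{N}|H|^2\ge(\alpha'-o(1))|H|^2 .
\]
Computing column by column gives $\E|Y^T\Lambda|^2\le(\rho+2\delta_0)|\Lambda|^2$ for every $\Lambda$.

Represent $\mathsf s_i=\ell_i+\ell_i^*$ by creation operators with $\ell_i^*\ell_j=\delta_{ij}$. Then $\sum Y_i\otimes\ell_i$ is bounded below by $\lambda_{\min}(\sum Y_i^TY_i)^{1/2}$, and $\sum Y_i\otimes\ell_i^*$ has norm $\|\sum Y_iY_i^T\|^{1/2}$. For large $N$, the operator $Y_{\rm free}$ is therefore bounded below by
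\[
s_0=\tfrac12\big(\sqrt{\alpha'}-\sqrt{\rho+2\delta_0}\big)>0 .
\]

Apply (\ref{bbvh}) to $\mathcal X=\left(\begin{smallmatrix}0&Y^T\\Y&-I\end{smallmatrix}\right)$. Since $Y$ is a compression of $G\otimes I_P$, we have $\varsigma=O(1)$ and $v^2\le2P/N$. Define $\lambda_0>0$ by $\lambda_0(1+\lambda_0)=s_0^2$. For $-1<\lambda<\lambda_0$ the Schur complement $Y_{\rm free}^*Y_{\rm free}/(1+\lambda)-\lambda$ is invertible. So $\mathcal X_{\rm free}$ has no spectrum in $(-1,\lambda_0)$.

On the other hand, let $s_{\min}=\min\{|YH|:H\in\mathcal K,\ |H|=1\}$. The nonnegative root of $\lambda(1+\lambda)=s_{\min}^2$ is an eigenvalue of $\mathcal X$. Take $t=\varepsilon\sqrt N$, with $\varepsilon$ so small that (\ref{bbvh}) is eventually less than $\min\{1,\lambda_0\}/2$. Then $s_{\min}\ge\gamma_1=\sqrt{\lambda_0/2}$, except with probability $e^{-\varepsilon^2N}$. For small $\delta$ there are at most $e^{\varepsilon^2N/2}$ sets of positions. A union bound and (\ref{dec}) give, with high probability and for all $H$ in the lemma,
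\begin{equation}\label{two}
|RH|\le\gamma_1^{-1}|\Pi(FH)|,\qquad|\Pi(UC)|\le(1+\|G\|/\gamma_1)\,|\Pi(FH)| .
\end{equation}

\smallskip\noindent{\it The finite-dimensional part.}
We claim that there is $\gamma_2>0$ such that, with high probability, $|\Pi(UC)|^2\ge\gamma_2N|C|^2$ for all $C$ of trace zero. This is a quadratic form in finitely many variables. As in Lemma~\ref{lem:sensor}, it is enough to bound $\E|\Pi_\mu C^Tu_\mu|^2$ from below for $|C|=1$ and $u_\mu\sim\mathcal N(0,qI)$, uniformly in $d_\mu$.

The range of $\Pi_\mu$ contains a unit vector $z$, and $z\perp u_\mu$. By (\ref{inv}) the expectation is at least $\E\,\Psi(C,u_\mu,z)$, where $\Psi(C,u,z)$ is the average of $(z^TO^TC^TOu)^2$ over signed permutations $O$.

We check that $\Psi>0$ if the $|u_l|$ are distinct and nonzero. Put $t_l=z_l/u_l$, so that $t\neq0$ and $\sum_lt_lu_l^2=0$. In particular $t$ is not constant. Suppose that $\Psi=0$.
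\begin{itemize}
\item If $C$ is diagonal, its diagonal is not constant. Comparing two permutations that differ by a transposition shows that $t_lu_l^2$ does not depend on $l$. Hence $t=0$, a contradiction.
\item Otherwise some off-diagonal pair $(a,b)=(C_{ij},C_{ji})$ is nonzero. Averaging over signs shows that $at_l+bt_{l'}=0$ for all $l\ne l'$. Since $t$ is not constant, this forces $a=b$, $P=2$ and $t_1=-t_2$. Then $|u_1|=|u_2|$, again a contradiction.
\end{itemize}
Now restrict $u$ to a closed ball on which the $|u_l|$ are distinct and nonzero. By compactness, $\Psi$ has a positive minimum over such $u$, unit $z\perp u$ and unit traceless $C$. This minimum depends only on $P$ and the ball, which proves the claim.

Let $C_0$ be the traceless part of $C=KH$. Then $\Pi(UC)=\Pi(UC_0)$, and $\dist(H,\R X)\le|RH|+\|X\|\,|C_0|$ with $\|X\|^2/N\to Q$. The lemma follows from the claim and (\ref{two}).
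\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Calibrated AMP with odd scalar denoisers $f_t$ is the gradient algorithm
\[
\hat x^{t+1}=f_t(\hat x^t+p^t),\qquad p^t=b^t/\alpha'+\beta_tp^{t-1},\qquad p^{-1}=0,
\]
where the Onsager coefficients $\beta_t$ are set to their limiting values. For smooth Lipschitz denoisers and entries of finite variance, its mean squared error converges to $v_t$ \cite[Theorem 1]{BM}. Here $v_0=Q$, $\tau_t^2=v_t/\alpha'$, and $v_{t+1}$ is the error of $f_t$ for one entry in Gaussian noise of variance $\tau_t^2$.

Fix $a$ with $\aCS<a<\alpha'$. The posterior mean is odd, and can be approximated in $L^2$ by odd smooth functions of compact support. So we can choose $f_t$ with $v_{t+1}\le a\tau_t^2=(a/\alpha')v_t$. By Theorem~\ref{thm:main}, for any $\varepsilon>0$ a bounded number of blind iterations gives $\hat X$ with $|\hat X-X|^2\le\varepsilon N$, with high probability.

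Let $\delta,\gamma$ be as in Lemma~\ref{lem:inj}, and let $\delta'\le\delta/2$ be chosen below. Let $\hat S$ be the set of positions where $|\hat X_{il}|>\vartheta$. At a position in the symmetric difference of $S$ and $\hat S$, either $0<|X_{il}|\le2\vartheta$ or $|\hat X_{il}-X_{il}|>\vartheta$. Choosing first $\vartheta$ and then $\varepsilon$ small, with high probability this difference has at most $\delta'N$ elements and $|\hat X-X|\le|X|/2$. As in CS with partially known support \cite{VL}, we solve
\begin{equation}\label{LP}
\min_{X'}\ \sum_{(i,l)\notin\hat S}|X'_{il}|\qquad\text{subject to}\qquad\Pi(FX')=0,\quad\tr\hat X^TX'=1 .
\end{equation}

A positive multiple $X^*$ of $X$ is feasible. Let $X^*+H$ be a minimizer. Then $\Pi(FH)=0$. Also $H$ is orthogonal to $\hat X$, so $\dist(H,\R X)\ge|H|/2$. By optimality,
\[
\sum_{(i,l)\notin S\cup\hat S}|H_{il}|\le\sum_{(i,l)\in S\setminus\hat S}|H_{il}|\le\sqrt{\delta'N}\,|H| .
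\]
Let $H'$ keep the entries of $H$ on $S\cup\hat S$ and the $\delta N/2$ largest other entries. The last display gives $|H-H'|\le\zeta|H|$ with $\zeta=\sqrt{2\delta'/\delta}$. Lemma~\ref{lem:inj} applies to $H'$, so
\[
\gamma\,(\tfrac12-\zeta)\,|H|\le|\Pi(FH')|\le\|F\|\,\zeta\,|H| .
\]
With high probability $\|F\|\le2+\sqrt\alpha$. For small $\delta'$ this forces $H=0$. Finally, $FX^*$ is the same multiple of $U$, and $u_\mu=\Phi_\mu d_\mu$ determines $d_\mu$ when $\Phi_\mu$ has rank $r$.

(b) This is the counting argument of \cite{SCKZ}. Consider the matrices $H$ supported on $S$ such that row $\mu$ of $FH$ has the form $\Phi_\mu d'_\mu$ for every $\mu$. They form a space of dimension at least $|S|-M(P-r)$, which exceeds $1$ with high probability. Take such an $H\notin\R X$. For small $\varepsilon$, the signals $X+\varepsilon H$ and the parameters $d_\mu+\varepsilon d'_\mu$ have the required properties.
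\end{proof}

\subsection{The phase transition of C-AMP}

Now let $\Delta=0$, let the signal entries be iid with law $P_X$, and let the $d_\mu$ be iid with a known law $P_D$. For one sensor, draw $\omega\sim\mathcal N(0,(Q-v)I_P)$ and let $u$ be $\omega$ plus independent $\mathcal N(0,vI_P)$ noise. With readings $y=h(u,d)$, put
\[
e(v)=\E\big|u-\E[u\mid y,\omega]\big|^2 .
\]
In our notation, the state evolution of C-AMP with matched priors \cite{GBKZ} is
\begin{equation}\label{SE}
v_0=Q,\qquad\frac1{\tau_t^2}=\frac{\alpha}{v_t}\Big(1-\frac{e(v_t)}{Pv_t}\Big),\qquad v_{t+1}=\mmse(\tau_t^2).
\end{equation}
Let $\aC$ be the infimum of the $\alpha$ for which $v_t\to0$. The next theorem is a statement about this recursion. It avoids evaluating the multiple integral $e(v)$.

\begin{theorem}\label{thm:camp}
Let $P_X$ be symmetric with variance $Q$, and let $P_D$ be any law on admissible parameters. Then
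\[
\aCS\le\aC\le\frac{P}{P-\kappa}\,\aCS .
\]
Suppose in addition that $\kappa=r$, that the $\varphi_k$ are analytic and linearly independent, and that $P_D$ has a density. Then $\aC\ge\alpha_{\min}$ for Gauss-Bernoulli signals. Moreover, for every $\rho\in(0,1]$,
\[
\sup_{P_X}\aC=\frac{P}{P-r}\ \sup_{P_X}\aCS\,,
\]
where both suprema are over symmetric laws with variance $Q$ and density $\rho$.
\end{theorem}

\begin{proof}
Write $\omega=\beta u+\sqrt{\beta v}\,\xi$, with $\beta=1-v/Q$ and $\xi$ standard Gaussian and independent of $(u,y)$. Drop the index $\mu$, and estimate $u$ by $(I-\Pi)\omega+(1-\beta)\sqrt Q\,s$. The error is
\[
\sqrt{\beta v}\,(I-\Pi)\xi+(1-\beta)(\sqrt Q\,s-u),
\]
and its two terms are uncorrelated. Hence
\[
e(v)\le\beta v\kappa+(1-\beta)^2Qc=v\big(\beta\kappa+(1-\beta)c\big)\le\kappa v .
\]
So $\tau_t^2\le v_t/\alpha'$ and $v_{t+1}\le(\aCS/\alpha')v_t$, which gives the upper bound.

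If $\alpha<\aCS$, choose $\tau$ with $\mmse(\tau^2)\ge\alpha\tau^2$. Since $\tau_t^2\ge v_t/\alpha$ and $\mmse$ is nondecreasing and at most $Q$, induction gives $v_t\ge\alpha\tau^2$ for all $t$. This is the lower bound.

Under the additional assumptions we first show that $\liminf_{v\to0}e(v)/v\ge r$, a vector form of a result of \cite{WV}. Given $y$, the parameter $d$ has a density. Thus $u=\Phi d$ has a density $p$ on an $r$-dimensional subspace. Observing $\omega$ amounts to observing $w=u+\varepsilon\xi'$, where $\varepsilon^2=v/\beta$ and $\xi'$ is standard Gaussian in that subspace. The pair $(w,\xi')$ has density $p(w-\varepsilon\xi')$ times the Gaussian density of $\xi'$. Translations are continuous in $L^1$, so its law converges in total variation to a product law. Using truncated quadratic losses, the error of estimating $\xi'$ from $w$ therefore has lower limit at least $r$. The error on $u$ is $\varepsilon^2\ge v$ times this error. The law of $y$ does not depend on $v$, and Fatou's lemma gives the claim.

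Fix $\alpha$ and $\bar\alpha>\alpha(1-r/P)$. By the claim there is $\bar v>0$, depending on $P_X$ only through $Q$, such that
\[
\tau_t^2\ge\min\{v_t/\bar\alpha,\ \bar v/\alpha\}.
\]
The same induction as before then shows that $v_t\ge\bar\alpha\tau^2$ for all $t$, provided that
\begin{equation}\label{barrier}
\mmse(\tau^2)\ge\bar\alpha\tau^2\quad\text{and}\quad0<\tau^2\le\bar v/\alpha .
\end{equation}
For Gauss-Bernoulli signals and $\bar\alpha<\rho$, (\ref{barrier}) holds for small $\tau$. Hence $\aC\ge\alpha_{\min}$.

Finally suppose that $\alpha(1-r/P)<\bar\alpha<\sup\aCS$. Take a variable $x$ with a law in the class, and $\tau$ such that $\mmse(\tau^2)>\bar\alpha\tau^2$. Form a new law by multiplying $x$ by a small $\delta$ with probability $1-\epsilon$, and by $b$ with probability $\epsilon$, where $(1-\epsilon)\delta^2+\epsilon b^2=1$. This law is in the same class. Revealing the multiplier shows that its Bayes error at noise variance $\delta^2\tau^2$ is at least $(1-\epsilon)\delta^2\mmse(\tau^2)$. So it satisfies (\ref{barrier}) for small $\epsilon$ and $\delta$. The lower bound on $\tau_t^2$ remains valid for all smaller $\alpha$, so this law has $\aC\ge\alpha$. Together with the upper bound, this proves the identity.
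\end{proof}

\section{Conclusion}

For Gaussian matrices and the sensors (\ref{model}), blind calibration reduces to compressed sensing with a fraction $\kappa/P$ of the sensors removed. Here $\kappa=r$ unless $r\ge2$ and $P>10^7$. The reduction applies to every gradient algorithm in our class and at every noise level. It needs no prior on the sensors, and it gives a convex loss even when they are nonlinear. For Gauss-Bernoulli signals and positive gains drawn from a density, the transition of the state evolution of C-AMP satisfies
\[
\max\{\aCS,\alpha_{\min}\}\le\aC\le\frac{P}{P-1}\,\aCS .
\]
The simulations of \cite{SCKZ}, with small distortions, lie near the left end of this interval. No amount of distortion can move the transition beyond its right end.

Some symmetry of the sensors is necessary. With arbitrary unknown offsets, for example, the readings are unchanged when one vector is added to all the signals and the offsets are adjusted. Several other restrictions may be removable. We have not proved that $\kappa=r$ is possible for $r\ge2$ and all $P$. We have also not treated structured matrices, correlated signals, noise added after the nonlinearity, or inverse responses that depend nonlinearly on their parameters.

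\end{document}
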